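\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mn}{\mathbb{M}_n}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\heading}[1]{\par\vskip 5mm\noindent #1\par\nobreak\vskip 1mm}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent=1.5em}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}

\begin{document}

\noindent AN ELEMENTARY PROOF OF THE LINEAR REPRESENTATION FOR THE
BRESLOW ESTIMATOR
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\heading{ABSTRACT}

We give a short proof of the asymptotic linear representation of Lopuha\"a and
Nane for the Breslow estimator, with unbounded covariates and a uniform remainder
of order $n^{-1}$ in probability. An exact identity and a stopping argument reduce
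the problem to the variances of two sample means at a fixed time. No entropy bound,
Donsker theorem or uniform law of large numbers is needed. We also correct a sign
in the original statement.

\heading{1. INTRODUCTION}

In the regression model of Cox (1972), covariates act on a lifetime by multiplying
an unknown baseline hazard. The regression parameter $\beta_0$ is usually estimated
by the maximizer $\hb$ of the partial likelihood, and the cumulative baseline
hazard $\Lambda_0$ by the estimator $\Lambda_n$ that Breslow suggested in the
discussion of Cox's paper. Their limit distributions were found by Tsiatis (1981),
and by Andersen and Gill (1982), who used the counting process martingales of
Aalen (1978).

Some problems call for more than a limit distribution. Without covariates,
Lo et al.\ (1989) approximated the error of the Kaplan--Meier estimator by an
average of independent terms, up to $\O(n^{-1}\log n)$ almost surely. For the
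Breslow estimator, the expansions of Andersen and Gill (1982) and Kosorok (2008)
leave a remainder $o_p(n^{-1/2})$. This is too crude for the monotone hazard
estimators of Lopuha\"a and Nane (2013b), which depend on fluctuations of size
$n^{-2/3}$. Lopuha\"a and Nane (2013a) obtained a linear representation with
remainder $\O_p(n^{-1}a_n^{-1})$ for every sequence $a_n\to0$, without assuming
bounded covariates. Their proof applies Donsker theorems to several classes of
functions, and controls the main remainder by a bracketing maximal inequality over
a shrinking class built from monotone functions.

Here we prove their theorem from Fubini's theorem, integration by parts, Markov's
inequality and the ordinary law of large numbers. Following Aalen (1978) and
Andersen and Gill (1982), we center the number of failures at its compensator.
Lopuha\"a and Musta (2018) also use the resulting martingale to approximate
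$\Lambda_n-\Lambda_0$. The martingale proof of Andersen and Gill, however, shares a
step with the empirical process proof: both need the risk set averages to converge
uniformly in time. Our contribution is a decomposition of the remainder that removes
this step and gives the order $n^{-1}$ directly. The errors of these averages enter
our bounds only through integrals against $\mathrm{d}\Lambda_0$, so their pointwise
variances suffice. Moreover, the martingale integrands are bounded, and for such
integrands the necessary maximal inequality can be proved in a few lines without
the theory of stochastic integration.

Section 2 fixes the model and the notation. Section 3 contains two lemmas, both
classical in substance, followed by the representation and its proof.

\heading{2. BACKGROUND, NOTATION, AND ASSUMPTIONS}

Let $(X_i,C_i,Z_i)$, $i=1,\ldots,n$, be independent copies of $(X,C,Z)$, where
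$X>0$ is a survival time, $C\ge0$ a censoring time and $Z\in\mathbb{R}^p$ a
covariate vector. We observe $T_i=X_i\wedge C_i$, $\Delta_i=\{X_i\le C_i\}$ and
$Z_i$, where $\{\cdot\}$ stands for both an event and its indicator. Given $Z$, the
times $X$ and $C$ are independent, and $X$ is absolutely continuous with hazard
$\lambda_0(u)\e^{\beta_0'Z}$. Put $\Lambda_0(x)=\int_0^x\lambda_0(u)\dd u$, and let
$\tau_F$, $\tau_G$ and $\tau_H$ be the right end points of the supports of $X$, $C$
and $T=X\wedge C$. The assumptions are those of Lopuha\"a and Nane (2013a):
\begin{description}
\item (A1) $\tau_H=\tau_G<\tau_F$.
\item (A2) For some $\varepsilon>0$,
$\ \sup_{|\beta-\beta_0|\le\varepsilon}\E\big[|Z|^2\e^{2\beta'Z}\big]<\infty$.
\end{description}
By (A1), $\Prob(X>\tau_H)>0$, so that $\Lambda_0(\tau_H)<\infty$. Condition (A2)
is used only through
\begin{equation}\label{V}
\E V_1^2<\infty,\qquad\text{where }V_i=\e^{\beta_0'Z_i+\eta|Z_i|}
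\text{ and }\eta=\varepsilon/\sqrt p.
\end{equation}
To see this, bound $V_1^2$ by the sum of $\e^{2\beta'Z_1}$ over the $2p$ points
$\beta$ obtained by changing one coordinate of $\beta_0$ by $\pm\varepsilon$, and
use $\e^{2\beta'z}\le\e^{2|\beta|}+|z|^2\e^{2\beta'z}$. We write $\bar V_n$ for the
average of $V_1,\ldots,V_n$.

In terms of
\[
N_n(x)=\frac1n\sum_{i=1}^n\Delta_i\{T_i\le x\},\qquad
\Phi_n(\beta,u)=\frac1n\sum_{i=1}^n\{T_i\ge u\}\e^{\beta'Z_i},
\]
the normalized log partial likelihood and the Breslow estimator are
\[
\ell_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i
\big[\beta'Z_i-\log\Phi_n(\beta,T_i)\big],\qquad
\Lambda_n(x)=\int_0^x\frac{\mathrm{d}N_n(u)}{\Phi_n(\hb,u)},
\]
where $\hb$ maximizes $\ell_n$ and $\int_0^x$ is taken over $(0,x]$. As in the
original paper, $Z$ is non-degenerate. We take this to mean that
\begin{equation}\label{nondeg}
\Prob\big(\Lambda_0(T)>0,\ a'Z\ne b\big)>0
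\qquad\text{for all }a\ne0\text{ and }b\in\mathbb{R}.
\end{equation}
This much is needed for $\hb$ to be defined at all. If \eqref{nondeg} fails, then
almost surely $a'Z_j=b$ for every subject at risk at an observed failure time, and
$\ell_n$ is constant in the direction $a$.

Finally, let $Y_i(u)=\{T_i\ge u\}\e^{\beta_0'Z_i}$ and
\[
\Phi_n(u)=\Phi_n(\beta_0,u)=\frac1n\sum_{i=1}^nY_i(u),\qquad
D_n(u)=\frac1n\sum_{i=1}^nZ_iY_i(u).
\]
Denote their expectations by $\Phi(u)$ and $D(u)$, put $m=D/\Phi$, and define
\begin{equation}\label{Mn}
\Mn(x)=N_n(x)-\int_0^x\Phi_n\dd\Lambda_0.
\end{equation}
A fraction with denominator zero is read as zero.

\heading{3. ASYMPTOTIC REPRESENTATION}

Let $f(u)$ be a jointly measurable function of $u\ge0$ and
$(X_i,C_i,Z_i)_{i\le n}$. We call $f$ \emph{predictable} if, for each $u$, the
value $f(u)$ is unchanged when every $X_i$ is replaced by $X_i\wedge u$. Examples
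are $Y_i$, $\Phi_n$ and $D_n$. The first lemma consists of special cases of the
compensation formula and of Doob's inequality for counting process martingales
(see Andersen et al., 1993, Chapter II). We prove them directly, the second by
Kolmogorov's first passage argument.

\begin{lemma}\label{lem:max}
Let $f$ be predictable, and suppose that (A1) holds.
\begin{itemize}
\item[(i)] If $f$ is nonnegative or bounded, then
$\E[\Delta_if(T_i)]=\E\int fY_i\dd\Lambda_0$ for each $i$. Hence
$\E\int f\dd N_n=\E\int f\Phi_n\dd\Lambda_0$.
\item[(ii)] If $f$ is bounded, then for $M\in(0,\tau_H)$ and $t>0$,
\[
\Prob\left(\sup_{x\in[0,M]}\left|\int_0^xf\dd\Mn\right|>t\right)
\le\frac1{nt^2}\int_0^M\E\big[f^2\Phi_n\big]\dd\Lambda_0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) It suffices to treat $f\ge0$. Let $g(u)$ be the value of $f(u)$ when $X_i$ is
replaced by $u$. Then $g$ does not involve $X_i$, and $f(u)=g(u)$ for $u\le X_i$.
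Given all variables other than $X_i$, both $\Delta_if(T_i)$ and
$\int fY_i\dd\Lambda_0$ therefore have expectation
\[
\int_0^{C_i}g(u)\,\Prob(X_i\ge u\mid Z_i)\,\e^{\beta_0'Z_i}\lambda_0(u)\dd u,
\]
the first by the definition of the hazard and the second by Fubini's theorem.

(ii) Put $I(x)=\int_0^xf\dd\Mn$ and $\sigma=M\wedge\inf\{x:|I(x)|>t\}$. By right
continuity, $|I(\sigma)|\ge t$ on the event in question. The $X_i$ are almost
surely distinct, so the jumps of $I$ are $f(T_i)/n$, at the observed failure times.
Pathwise integration by parts gives
\[
I(\sigma)^2=2\int\{u\le\sigma\}I(u-)f(u)\dd\Mn(u)+\frac1n\int_0^\sigma f^2\dd N_n.
\]
The factor $\{u\le\sigma\}I(u-)$ is bounded by $t$ in absolute value. It is also
predictable, because it is determined by the path of $I$ on $[0,u)$, which does not
change when the $X_i$ are truncated at $u$. By (i), the first integral has mean
zero and $\E I(\sigma)^2\le n^{-1}\int_0^M\E[f^2\Phi_n]\dd\Lambda_0$. Now apply
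Markov's inequality.
\end{proof}

The second lemma is the usual rate for $\hb$. Lopuha\"a and Nane (2013a) quote it
from Tsiatis (1981), and a reader content to do the same can go straight to
Theorem~\ref{thm}. We include a proof because Tsiatis assumes
$\Prob(T=\tau_H)>0$ (see Durot and Musta, 2019), which is not part of (A1). It uses
the familiar combination of a score bound and concavity, as in Andersen and Gill
(1982) and Hjort and Pollard (1993).

\begin{lemma}\label{lem:beta}
Under (A1) and (A2), $\ell_n$ has a unique maximizer $\hb$ with probability tending
to one, and $\hb-\beta_0=\O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
The score is $S_n=\nabla\ell_n(\beta_0)=n^{-1}\sum_i\Delta_if_i(T_i)$, where
$f_i=Z_i-D_n/\Phi_n$. Since $D_n/\Phi_n$ is the mean of the $Z_i$ with weights
$Y_i$, we have $\sum_if_iY_i=0$ and $\sum_i|f_i|^2Y_i\le\sum_i|Z_i|^2Y_i$. The
process $U(u)=\sum_j\Delta_j\{T_j<u\}f_j(T_j)$ is predictable, and almost surely
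\[
n^2|S_n|^2=\sum_i\Delta_i\big(|f_i|^2+2U'f_i\big)(T_i).
\]
Multiply by $\{\max_j|Z_j|\le k\}$ to make the terms bounded, apply
Lemma~\ref{lem:max}(i), and let $k\to\infty$. The terms containing $U$ cancel, so
$n\E|S_n|^2\le\Lambda_0(\tau_H)\E[|Z|^2\e^{\beta_0'Z}]$, which is finite by
\eqref{V}. Thus $S_n=\O_p(n^{-1/2})$.

Next, $\ell_n$ is concave, since for every unit vector $a$,
\begin{equation}\label{hess}
-a'\nabla^2\ell_n(\beta)a=\int\min_{b\in\mathbb{R}}
\frac{\sum_i\{T_i\ge u\}\e^{\beta'Z_i}(a'Z_i-b)^2}{n\Phi_n(\beta,u)}\dd N_n(u).
\end{equation}
Let $\tilde Z_i=(1,Z_i')'$ and
$\Gamma_n(t)=n^{-1}\sum_iY_i(t)\e^{-\eta|Z_i|}\tilde Z_i\tilde Z_i'$. As $t$
decreases to $\sup\{s:\Lambda_0(s)=0\}$, the matrix $\E\Gamma_n(t)$, which does not
depend on $n$, has a positive definite limit by \eqref{nondeg}. Fix $t_0$ such that
$\Lambda_0(t_0)>0$ and $\E\Gamma_n(t_0)$ is positive definite, and let $\mu_n$ be
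the smallest eigenvalue of $\Gamma_n(t_0)$. For $|\beta-\beta_0|\le\eta$, keeping
only $u\le t_0$ shows that \eqref{hess} is at least
$\kappa_n=N_n(t_0)\mu_n/\bar V_n$. Since
$\E N_n(t_0)\ge\Phi(t_0)\Lambda_0(t_0)>0$, the law of large numbers shows that
$\kappa_n$ tends to a positive constant. Now
\[
\ell_n(\beta_0+h)-\ell_n(\beta_0)\le|h||S_n|-\tfrac12\kappa_n|h|^2,
\qquad|h|\le\eta.
\]
With probability tending to one the right side is negative for $|h|=\eta$. By
concavity, $\ell_n$ then attains its maximum only in the ball $|h|<\eta$, where it
is strictly concave, and $|\hb-\beta_0|\le2|S_n|/\kappa_n$.
\end{proof}

We can now prove Theorem 1 of Lopuha\"a and Nane (2013a). The sign of the term
containing $A_0$ is corrected, as explained after the proof.

\begin{theorem}\label{thm}
Suppose that (A1) and (A2) hold, and let $M\in(0,\tau_H)$. For $x\in[0,M]$, put
\[
A_0(x)=\int_0^x\frac{D}{\Phi}\dd\Lambda_0,\qquad
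\xi(t,\delta,z;x)=\frac{\delta\{t\le x\}}{\Phi(t)}
-\e^{\beta_0'z}\int_0^{x\wedge t}\frac{\mathrm{d}\Lambda_0}{\Phi}.
\]
Then
\[
\Lambda_n(x)-\Lambda_0(x)=\frac1n\sum_{i=1}^n\xi(T_i,\Delta_i,Z_i;x)
-(\hb-\beta_0)'A_0(x)+R_n(x),
\]
where $\sup_{x\in[0,M]}|R_n(x)|=\O_p(n^{-1})$. In particular, this supremum is
$\O_p(n^{-1}a_n^{-1})$ for every sequence $a_n=o(1)$.
\end{theorem}

\begin{proof}
Write $h=\hb-\beta_0$, $\hat\Phi_n=\Phi_n(\hb,\cdot)$ and $c=\Phi(M)/2>0$. The
function $m=D/\Phi$ is bounded on $[0,M]$. For fixed $u$, both $\Phi_n(u)-\Phi(u)$
and $D_n(u)-m(u)\Phi_n(u)$ are averages of independent centered variables. By
\eqref{V}, there is thus a constant $K$ such that, for all $u\in[0,M]$,
\begin{equation}\label{var}
\E\big(\Phi_n(u)-\Phi(u)\big)^2\le\frac Kn,\qquad
\E\big|D_n(u)-m(u)\Phi_n(u)\big|^2\le\frac Kn.
\end{equation}

For $|h|\le\eta/2$, Taylor's formula bounds $|\e^{h'z}-1-h'z|$ by a constant times
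$|h|^2\e^{\eta|z|}$. Since $h=\O_p(n^{-1/2})$ and $\bar V_n=\O_p(1)$, it follows
that, uniformly in $u$,
\begin{equation}\label{taylor}
\hat\Phi_n=\Phi_n+h'D_n+\O_p(n^{-1}),\qquad|D_n|\le\bar V_n/\eta=\O_p(1).
\end{equation}
In particular, $\Phi_n(M)$ and $\hat\Phi_n(M)$ tend to $2c$ in probability. We may
therefore restrict attention to the event $E_n$ that both are at least $c$. On
$E_n$, monotonicity gives $\Phi_n\ge c$ and $\hat\Phi_n\ge c$ on all of $[0,M]$.

Consider the identity
\[
\frac1{\hat\Phi_n}=\frac{1-h'm}{\Phi_n}+\frac{q_n}{\Phi_n\hat\Phi_n},
\qquad\text{where }q_n=\Phi_n-(1-h'm)\hat\Phi_n.
\]
Integrate it against $\mathrm{d}N_n$, and substitute
$\mathrm{d}N_n=\Phi_n\dd\Lambda_0+\mathrm{d}\Mn$ in the first term on the right.
The part with $\mathrm{d}\Lambda_0$ is exactly $\Lambda_0(x)-h'A_0(x)$. Moreover,
$n^{-1}\sum_i\xi(T_i,\Delta_i,Z_i;x)=\int_0^x(1/\Phi)\dd\Mn$ by \eqref{Mn}. Hence,
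on $E_n$,
\begin{equation}\label{key}
R_n(x)=\int_0^x\left(\frac1{\Phi_n}-\frac1\Phi\right)\mathrm{d}\Mn
-h'\int_0^x\frac m{\Phi_n}\dd\Mn
+\int_0^x\frac{q_n}{\Phi_n\hat\Phi_n}\dd N_n.
\end{equation}
We show that each term is $\O_p(n^{-1})$, uniformly in $x\in[0,M]$.

Multiplying the first two integrands by $\{u\le M,\,\Phi_n(u)\ge c\}$ changes
nothing in \eqref{key} on $E_n$, and yields bounded predictable processes $f_1$ and
$f_2$. By \eqref{var},
\[
\E\big[f_1^2\Phi_n\big]\le\frac{\E(\Phi_n-\Phi)^2}{c^3}\le\frac K{c^3n},
\qquad
\E\big[|f_2|^2\Phi_n\big]\le\frac{|m|^2}{c}
\]
on $[0,M]$. Lemma~\ref{lem:max}(ii), applied to $f_1$ and to the coordinates of
$f_2$, shows that the two integrals are uniformly $\O_p(n^{-1})$ and
$\O_p(n^{-1/2})$, respectively. The second is multiplied by $h=\O_p(n^{-1/2})$.

For the last term, \eqref{taylor} gives $q_n=-h'(D_n-m\Phi_n)+\O_p(n^{-1})$,
uniformly on $[0,M]$. As $N_n\le1$, the absolute value of this term on $E_n$ is at
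most
\[
\frac{|h|}{c}\int_0^M\frac{|D_n-m\Phi_n|}{\Phi_n}\dd N_n+\O_p(n^{-1}).
\]
By Lemma~\ref{lem:max}(i) and \eqref{var}, the integral has expectation at most
$\Lambda_0(M)\sqrt{K/n}$. So the last term is $\O_p(n^{-1})$ as well.
\end{proof}

The statement in Lopuha\"a and Nane (2013a; we refer to the arXiv version) has
$+(\hb-\beta_0)'A_0(x)$. This is a slip. The minus sign is present in the Taylor
expansion at the start of their proof, and is lost when the terms are collected.
The two versions differ by $2(\hb-\beta_0)'A_0(x)$, so the printed one cannot hold
when $A_0(x)\ne0$ and $\sqrt n(\hb-\beta_0)$ has its usual nonsingular normal limit.

The order $\O_p(n^{-1})$ is equivalent to their formulation with an arbitrary
sequence $a_n$. Indeed, if $W_n=n\sup_{[0,M]}|R_n|$ were not bounded in probability,
there would be $n_1<n_2<\cdots$ with $\inf_k\Prob(W_{n_k}>k^2)>0$. With $a_n=1/k$
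for $n_k\le n<n_{k+1}$, the sequence $a_nW_n$ would not be bounded in probability
either.

Identity \eqref{key} shows why no entropy calculation is required. Centering $N_n$
at its expectation, as in the original proof, splits the first term of \eqref{key}
into a quadratic term and an empirical process evaluated at a random function. The
latter is then bounded by a supremum over a class containing that function. Left
together, the two pieces form an integral of a predictable process against $\Mn$,
and Lemma~\ref{lem:max} applies.

Without covariates, only this first term remains, and the first bound in
\eqref{var} holds with $K=1/4$. Bounding the probability of the complement of $E_n$
by Chebyshev's inequality, we obtain for the Nelson--Aalen estimator, for all $n$
and $t>0$,
\[
\Prob\left(n\sup_{x\in[0,M]}|R_n(x)|>t\right)
\le\frac{\Lambda_0(M)}{4c^3t^2}+\frac1{4nc^2},
\qquad c=\tfrac12\Prob(T\ge M).
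\]

Finally, the proof of Theorem~\ref{thm} uses nothing about $\hb$ except its rate.
If $\hb$ is replaced by any estimator with error $\O_p(r_n)$, where $r_n\to0$, the
same argument gives the representation with remainder $\O_p(n^{-1}+r_n^2)$.

\heading{REFERENCES}

\refitem Aalen, O. (1978). Nonparametric inference for a family of counting
processes. {\it Ann. Statist.} 6:701--726.

\refitem Andersen, P.~K., Borgan, O., Gill, R.~D., Keiding, N. (1993).
{\it Statistical Models Based on Counting Processes}. New York: Springer.

\refitem Andersen, P.~K., Gill, R.~D. (1982). Cox's regression model for counting
processes: a large sample study. {\it Ann. Statist.} 10:1100--1120.

\refitem Cox, D.~R. (1972). Regression models and life-tables (with discussion).
{\it J. Roy. Statist. Soc. Ser. B} 34:187--220.

\refitem Durot, C., Musta, E. (2019). Results on standard estimators in the Cox
model. arXiv:1908.07456.

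\refitem Hjort, N.~L., Pollard, D. (1993). Asymptotics for minimisers of convex
processes. Preprint, arXiv:1107.3806.

\refitem Kosorok, M.~R. (2008). {\it Introduction to Empirical Processes and
Semiparametric Inference}. New York: Springer.

\refitem Lo, S.~H., Mack, Y.~P., Wang, J.~L. (1989). Density and hazard rate
estimation for censored data via strong representation of the Kaplan--Meier
estimator. {\it Probab. Theory Related Fields} 80:461--473.

\refitem Lopuha\"a, H.~P., Musta, E. (2018). Smoothed isotonic estimators of a
monotone baseline hazard in the Cox model. {\it Scand. J. Statist.} 45:753--791.

\refitem Lopuha\"a, H.~P., Nane, G.~F. (2013a). An asymptotic linear representation
for the Breslow estimator. {\it Comm. Statist. Theory Methods} 42:1314--1324.
arXiv:1505.02570.

\refitem Lopuha\"a, H.~P., Nane, G.~F. (2013b). Shape constrained non-parametric
estimators of the baseline distribution in Cox proportional hazards model.
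{\it Scand. J. Statist.} 40:619--646.

\refitem Tsiatis, A.~A. (1981). A large sample study of Cox's regression model.
{\it Ann. Statist.} 9:93--108.

\end{document}
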